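\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}
\newcommand{\Luka}{\L{}ukasiewicz }
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\clip}{\operatorname{clip}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Shortest Formulae in Many-Valued Logic for ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A ReLU network with integer weights and values in $[0,1]$ computes the truth function of a formula in \Luka logic. We study how long this formula has to be. For every network with one input, the minimal length is, up to an absolute constant factor, the total variation of the derivative of the network function. For each fixed architecture, in any dimension, it is proportional to the Lipschitz constant. For bounded depth and arbitrary width and dimension, it is at most linear in the largest path weight, up to a factor polynomial in the bit size of the network. All upper bounds are constructive. As consequences, the known formula of length $4^s$ for the sawtooth function is exactly optimal, and in one variable a shallow network yields formulae as short as a deep one does, up to a constant factor.
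\end{abstract}

\section{Introduction and Contributions}

\IEEEPARstart{N}{etworks} with the ReLU nonlinearity $\rho(t)=\max\{0,t\}$ and integer weights describe the same maps $[0,1]^n\to[0,1]$ as formulae in infinite-valued \Luka logic, here called many-valued (MV) logic. Zhang and B\"olcskei \cite{ZB} turned this correspondence into an algorithm that extracts a formula from a network. The usefulness of such a formula depends on its length. The bound in \cite{ZB} for a single neuron is exponential in the weights. For the sawtooth function $g_s$ with $2^s$ linear pieces, the algorithm returns a formula of length $4^s$ from a deep network, while the length reported for a shallow network is doubly exponential in $s$. These figures describe one procedure, and they leave two questions open:
\begin{enumerate}
\item How long is the \emph{shortest} formula for a given network, and how can a formula of about that length be extracted?
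\item Is depth needed to obtain it?
\end{enumerate}

Write $L(f)$ for the least number of variable occurrences in a formula for $f$, and let $\sigma(t)=\min\{1,\max\{0,t\}\}$. We prove three results on $L$.

The first concerns networks $\Phi$ of bounded depth, width $w$, and any input dimension $n\leq w$. If $M$ is the largest absolute product of weights along a path, then
\[
L(\sigma\circ\Phi)\leq M\,(w\log 2M)^{O(1)}
\]
(Theorem~\ref{thm:linear}). The exponent $1$ of $M$ is best possible. The difficulty is that MV logic has neither division nor constants other than $0$ and $1$. Large intermediate values can therefore not be scaled into $[0,1]$.

The second result removes the logarithm when the architecture is fixed, and replaces $M$ by a quantity that depends on the function alone. If $f$ has $n$ variables and $q$ linear pieces, then
\[
\Lip(f)\leq L(f)\leq C_n\,q^{2n+1}\Lip(f)
\]
(Theorem~\ref{thm:lip}). In particular, a neuron with a fixed number of inputs has a formula of length proportional to its weights.

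The third result settles the one-variable case, for all architectures at once. Let $\kappa(f)$ be half the total variation of $f'$, where $f'=0$ outside $[0,1]$. Then
\[
\kappa(f)\leq L(f)\leq C\,\kappa(f)
\]
for every one-variable truth function $f$, with an absolute constant $C$ (Theorem~\ref{thm:curv}). This gives $L(g_s)=4^s$, so the formula that \cite{ZB} extracts from the deep network is optimal. It also answers the second question negatively for $n=1$, since our construction needs only a shallow network. Finally, it determines the number of functions definable within a given length, and the length needed for a typical function (Corollary~\ref{cor:count}).

We have not optimized the constants. When the dimension grows and there is more than one hidden layer, our bound is in terms of $M$, and we do not know whether $M$ can be replaced by the Lipschitz constant.

\section{MV Terms and Their Length}\label{sec:terms}

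We recall the notions we need and refer to \cite{CDM} for background. \emph{MV terms} are built from variables and the constants $0,1$ by the operations $\lnot x=1-x$ and $x\oplus y=\min\{1,x+y\}$ on $[0,1]$. We use the abbreviations
\begin{align*}
x\odot y&=\lnot(\lnot x\oplus\lnot y)=\rho(x+y-1), & x\ominus y&=x\odot\lnot y=\rho(x-y),\\
x\vee y&=(x\ominus y)\oplus y=\max\{x,y\}, & x\wedge y&=y\ominus(y\ominus x)=\min\{x,y\},
\end{align*}
and we denote a term and its truth function by the same symbol. By McNaughton's theorem \cite{McN}, the truth functions in $n$ variables are exactly the continuous functions $[0,1]^n\to[0,1]$ that consist of finitely many affine pieces with integer coefficients. They are called \emph{McNaughton functions}. A \emph{linear piece} of $f$ is an affine function that agrees with $f$ on a nonempty open set.

\begin{definition}
The \emph{length} $|\tau|$ of a term $\tau$ is the number of its variable occurrences after all abbreviations have been expanded. For a McNaughton function $f$, let $L(f)$ be the least length of a term for $f$, and let $\Lip(f)$ be the largest $\ell_1$-norm of the gradient of a linear piece of $f$.
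\end{definition}

This is the notion of length used in \cite{ZB}. The number $\Lip(f)$ is the Lipschitz constant of $f$ for the maximum norm. Both connectives are $1$-Lipschitz in each argument, which gives the classical bound (cf.~\cite{Mun87})
\begin{equation}\label{eq:lip}
L(f)\geq\Lip(f).
\end{equation}

The following observations will be used throughout. First, applying a fixed McNaughton function to terms $\tau_1,\dots,\tau_k$ gives a term of length $O(\sum_i|\tau_i|)$. Second, $\vee$ and $\wedge$ use their left argument once and their right argument twice. Hence, with brackets nested to the left, the maximum or minimum of any number of terms has at most twice their total length. Third, terms can be \emph{glued}. Suppose that $\tau_j=f$ wherever the \emph{window} term $\omega_j$ is positive, and that at each point some $\omega_j$ equals $1$. Then
\begin{equation}\label{eq:glue}
f=\bigvee_j(\tau_j\odot\omega_j),\qquad\text{so that}\qquad L(f)\leq2\sum_j(|\tau_j|+|\omega_j|).
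\end{equation}

A network of \emph{depth} $D$ is a scalar-valued map $\Phi=W_D\circ\rho\circ\cdots\circ\rho\circ W_1$ with affine $W_k$. Until Section~\ref{sec:real}, all weights, including the biases, are integers. The network has \emph{width at most} $w$ if every layer, including the input layer, has at most $w$ nodes. We assume $w\geq2$. A \emph{path} leads from an input or a bias to the output. Its \emph{weight} is the product of the weights it uses, including the bias if it starts at one. The restriction of $\sigma\circ\Phi$ to $[0,1]^n$ is a McNaughton function, and it equals $\Phi$ if $\Phi$ takes values in $[0,1]$. Logarithms are to base $2$, and $\clip_z(t)=\min\{z,\max\{-z,t\}\}$.

\section{Extraction at Linear Cost in the Weights}\label{sec:linear}

\begin{theorem}\label{thm:linear}
For every $D\in\mathbb N$ there is a constant $c_D$ with the following property. Let $\Phi$ be a network of depth $D$ and width at most $w$ whose path weights have modulus at most $M$, where $M\geq1$. Then
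\[
L(\sigma\circ\Phi)\leq M\,(w\log 2M)^{c_D}.
\]
\end{theorem}

The factor $M$ cannot be improved. Indeed, if the biases vanish and the other weights are nonnegative, then $\Lip(\sigma\circ\Phi)$ is the sum of all path weights, and \eqref{eq:lip} applies.

We prove the theorem in three steps. In this section, constants in $O(\cdot)$ may depend on $D$.

\textit{Step 1}: Unfold the network into a tree. An \emph{expression} of height $0$ in the variables $y_1,\dots,y_N$ is a linear form with integer coefficients and no constant term. An expression of height at most $h\geq1$ has the form
\[
E=\Lambda+\sum_{E'}\pm\rho(E'),
\]
where $\Lambda$ is such a linear form and the sum runs over at most $w$ expressions $E'$ of height at most $h-1$, the \emph{children} of $E$. The \emph{nodes} of $E$ are $E$ itself and the nodes of its children. The \emph{coefficients} of $E$ are those of the linear forms at all its nodes. All expressions below have height at most $D$, and hence $w^{O(1)}$ nodes. Constant terms are obtained by substituting $1$ for a variable.

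By $c\rho(t)=\operatorname{sign}(c)\rho(|c|t)$, the network $\Phi$ is an expression in $1,x_1,\dots,x_n$ whose coefficients are, up to sign, its path weights. Expressions with small coefficients are covered by the next lemma. Its proof, an adaptation of carry-save addition \cite{Wal}, is given in Appendix~\ref{app:poly}.

\begin{lemma}\label{lem:poly}
Let $E$ be an expression in $N$ variables with coefficients of modulus at most $A\in\mathbb N$. Then $L(\sigma(E-k))\leq(wNA)^{O(1)}$ for all $k\in\mathbb Z$.
\end{lemma}

\textit{Step 2}: Build up large coefficients by doubling. To obtain the exponent $1$, each binary digit of the coefficients may cost a factor of $2$ and no more. This can be arranged if the variables are small.

\begin{lemma}\label{lem:chain}
Let $E$ be an expression in $y_1,\dots,y_N$ with at most $T$ nodes and coefficients of modulus less than $2^J$, where $J\in\mathbb N$. There is a term in $y_1,\dots,y_N,z$ of length at most $2^J(wNJ)^{O(1)}$ that equals $\min\{\rho(E),z\}$ whenever $T\sum_iy_i\leq z\leq1/4$.
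\end{lemma}

\begin{IEEEproof}
For a node $F$ and $0\leq j\leq J$, obtain $F_j$ from $F$ by multiplying all coefficients by $2^{j-J}$ and rounding toward zero. Then $F_0=0$ and $F_J=F$. For $j<J$ put $d_j(F)=F_{j+1}-2F_j$. We have
\begin{equation}\label{eq:d}
d_j(F)=\sum_i\epsilon_iy_i+\sum_{F'}\pm\delta_j(F'),\qquad
\delta_j(F')=\rho\big(2F'_j+d_j(F')\big)-\rho(2F'_j),
\end{equation}
where $\epsilon_i\in\{0,\pm1\}$ and $F'$ runs over the children of $F$. As $|\delta_j(F')|\leq|d_j(F')|$, induction shows that the moduli of the summands in \eqref{eq:d} add up to at most $\sum_iy_i$ times the number of nodes of $F$, and hence to at most $z$. In particular, $|d_j(F)|\leq z$.

By induction on the height of $F$, we construct terms of length at most $2^j(wNJ)^{O(1)}$ for
\[
U_j=z-d_j(F)\quad(j<J),\qquad V_j=z+\clip_z(F_j)\quad(j\leq J).
\]
Both quantities lie in $[0,2z]$. Let $U'_j,V'_j$ be the terms for a child $F'$. The value $\delta_j(F')$ equals $d_j(F')$ if $F'_j\geq z$, and it equals $0$ if $F'_j\leq-z$. We may therefore replace $F'_j$ by $\clip_z(F'_j)$ in its definition, which gives
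\[
\delta_j(F')=\rho(2V'_j-U'_j-z)-2\rho(V'_j-z).
\]
Thus the positive and negative parts $\sigma(\pm\delta_j(F'))$ are fixed McNaughton functions of $U'_j,V'_j,z$. Let $P^+$ and $P^-$ be the $\oplus$-sums of the positive and of the negative parts of all summands in \eqref{eq:d}. Since $P^++P^-\leq z$, no truncation occurs, and $U_j=(z\oplus P^-)\ominus P^+$. By the induction hypothesis, $|U_j|\leq2^jH$ with $H=(wNJ)^{O(1)}$.

Next, $|d_j(F)|\leq z$ implies $\clip_z(F_{j+1})=\clip_z(2\clip_z(F_j)+d_j(F))$. As $2V_j\leq4z\leq1$, we obtain
\[
V_0=z,\qquad V_{j+1}=\big((V_j\oplus V_j)\ominus U_j\big)\wedge(z\oplus z).
\]
Here $V_j$ occurs exactly twice, so $|V_{j+1}|=2|V_j|+|U_j|+4$ and $|V_j|\leq2^j(5+JH)$. This completes the induction. The required term is $V_J\ominus z$ for $F=E$.
\end{IEEEproof}

Arbitrary variables can be split into small ones once a single small positive truth value $e$ is available.

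\begin{lemma}\label{lem:unit}
Let $E$ be an expression in $y_1,\dots,y_N$ with at most $T$ nodes and coefficients of modulus at most $A\in\mathbb N$, and let $G\geq T(N+1)$ be an integer. There is a term in $y_1,\dots,y_N,e$ of length at most $A(wG\log2A)^{O(1)}$ that equals $\sigma(E)$ for all $y\in[0,1]^N$ and all $e\in[\frac1{16G},\frac1{4G}]$.
\end{lemma}

\begin{IEEEproof}
For $1\leq k\leq16G$, let $y_{ik}=\sigma(e-|y_i-ke|)$. By Lemma~\ref{lem:poly}, these functions have terms of length $(wG)^{O(1)}$. They are the hat functions of the grid with spacing $e$, and $y_i\leq16Ge$. Hence
\[
\sum_kk\,y_{ik}=y_i,\qquad\sum_ky_{ik}\leq e.
\]
Put $z=Ge\in[\frac1{16},\frac14]$. For $0\leq j\leq15$, substitution turns $E-jz$ into an expression in the $y_{ik}$ and $e$ with coefficients of modulus at most $16GA$. These variables add up to at most $(N+1)e\leq z/T$. Lemma~\ref{lem:chain} therefore applies to each summand in
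\[
\sigma(E)=\bigoplus_{j=0}^{15}\min\{\rho(E-jz),z\},
\]
and this identity holds because $16z\geq1$.
\end{IEEEproof}

We shall use Lemma~\ref{lem:unit} with the window $\omega_G(e)=\sigma(48Ge-3)\wedge\sigma(3-12Ge)$. It vanishes outside $[\frac1{16G},\frac1{4G}]$, equals $1$ on $[\frac1{12G},\frac1{6G}]$, and has length $(wG)^{O(1)}$.

\textit{Step 3}: Obtain $e$ from the input. Call a quantity \emph{polynomial} if it is at most $(w\log2M)^{O(1)}$. Let $E$ be the expression for $\Phi$, with $T$ nodes, and set $G=T(n+2)$, $Q=6nG$, and $K=\lceil\log M\rceil$. Let $\mathcal F$ be the set of reduced fractions in $[0,1]$ with denominator at most $Q$, and define
\[
\zeta(x)=\sum_{i=1}^n\ \min_{p/q\in\mathcal F}|qx_i-p|.
\]
Dirichlet's approximation theorem gives $\zeta\leq n/Q=1/(6G)$. By Lemma~\ref{lem:poly}, $\zeta$ has a term of polynomial length. Our candidates for $e$ are the functions $e_k=\sigma(2^k\zeta)$, each an $\oplus$-sum of $2^k$ copies of $\zeta$.

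When $\zeta$ is very small, $k$ has to be large and $e_k$ is expensive. In that case, however, $x$ is close to a point of $\mathcal F^n$, and most of the computation can be done in Boolean logic. The next lemma, proved in Appendix~\ref{app:reduce}, shows that the coefficients then shrink by exactly the factor that is lost.

\begin{lemma}\label{lem:reduce}
There is a polynomial bound $S\in\mathbb N$ such that, for each $0\leq k\leq K$, the following objects exist: an expression $E^{(k)}$ with $T$ nodes, at most $S$ variables, and coefficients of modulus at most $2^{-k}MS$, and a tuple $y^{(k)}(x)$ of terms, each of length at most $2^kS$. They satisfy
\[
\sigma\big(E^{(k)}(y^{(k)}(x))\big)=\sigma(\Phi(x))\qquad\text{whenever }2^k\zeta(x)\leq\frac1{4Q^2}.
\]
\end{lemma}

Put $G'=\max\{T(S+1),Q^2\}$, which is polynomial. We glue three families of terms.
\begin{enumerate}
\item For each $k\geq0$ with $2^k\leq G'/G$, apply Lemma~\ref{lem:unit} to $E$ with parameter $G$, substitute $e_k$ for $e$, and take the window $\omega_G(e_k)$.
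\item For each $0\leq k<K$, apply Lemma~\ref{lem:unit} to $E^{(k)}$ with parameter $G'$, substitute $y^{(k)}$ and $e_k$, and take the window $\omega_{G'}(e_k)$.
\item Apply Lemma~\ref{lem:poly} to $E^{(K)}$, substitute $y^{(K)}$, and take the window $\sigma(3-12G'e_K)$.
\end{enumerate}
Each term equals $\sigma\circ\Phi$ where its window is positive. If $\zeta\geq1/(6G')$, then some $2^k\zeta$ with $2^k\leq G'/G$ lies in $[\frac1{12G},\frac1{6G}]$, so a window of the first family equals $1$. If $\zeta<1/(6G')<2^K\zeta$, the same argument applies to the second family. If $2^K\zeta\leq1/(6G')$, the last window equals $1$.

It remains to count, which we do up to polynomial factors. In the first family $2^k$ is polynomial, so the lengths are at most $M$. In the second they are at most $2^{-k}M\cdot2^k=M$. In the third the coefficients are polynomial, so the length is at most $2^K<2M$. The windows obey the same bounds, and the number of terms is polynomial. Theorem~\ref{thm:linear} now follows from \eqref{eq:glue}.

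For one hidden layer, the bound is nearly optimal for every individual network.

\begin{corollary}
If $\Phi:[0,1]^n\to[0,1]$ is a nonconstant network with one hidden layer and width at most $w$, then
$\Lip(\Phi)\leq L(\Phi)\leq\Lip(\Phi)\,\big(w\log(2\Lip(\Phi))\big)^{O(1)}$.
\end{corollary}

\begin{IEEEproof}
Merge neurons with the same zero set, using $\rho(-t)=\rho(t)-t$. On the cube we get $\Phi=p+\sum_j\pm\rho(\ell_j)$ with integer affine functions $p,\ell_j$, where the hyperplanes $\{\ell_j=0\}$ are distinct and meet the open cube. At a generic point of the $j$-th hyperplane, the gradient of $\Phi$ jumps by $\pm\nabla\ell_j$. Hence $|\ell_j|\leq\|\nabla\ell_j\|_1\leq2\Lip(\Phi)$ on the cube. It follows that all coefficients of $p$ and of the $\ell_j$ are $O(w\Lip(\Phi))$. The proof of Theorem~\ref{thm:linear} applies to this expression.
\end{IEEEproof}

\section{Optimal Length for a Fixed Architecture}\label{sec:fixed}

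In fixed dimension, a direct construction avoids the logarithmic factors.

\begin{theorem}\label{thm:lip}
For every $n\in\mathbb N$ there is a constant $C_n$ such that
\begin{equation}\label{eq:neuron}
L(\sigma(a\cdot x+b))\leq C_n\|a\|_1\qquad\text{for all }a\in\mathbb Z^n,\ b\in\mathbb Z,
\end{equation}
and such that every McNaughton function $f$ in $n$ variables with $q$ linear pieces satisfies
\[
\Lip(f)\leq L(f)\leq C_n\,q^{2n+1}\Lip(f).
\]
\end{theorem}

If $\Phi$ has $m$ hidden neurons, then $\sigma\circ\Phi$ has at most $2^m+2$ linear pieces. For each architecture, $L(\sigma\circ\Phi)$ is therefore proportional to $\Lip(\sigma\circ\Phi)$, uniformly over all integer weights.

The proof rests on a second doubling construction, in which the binary digits of the bias choose between $v\oplus v$ and $v\odot v$. It is carried out in Appendix~\ref{app:digits}.

\begin{lemma}\label{lem:digits}
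Let $\alpha\in(2\mathbb Z)^N$ and $B\in\mathbb Z$. There is a term of length at most $6N\|\alpha\|_\infty$ that equals $\sigma(\alpha\cdot u+B)$ for all $u\in[0,1]^N$ with $\sum_iu_i\leq1/4$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lip}]
Constants in $O(\cdot)$ may depend on $n$. For \eqref{eq:neuron} we may assume $a\neq0$. For each choice of integers $1\leq q_i\leq8n$ and $0\leq p_i\leq q_i$, $i=1,\dots,n$, consider the window
\[
\omega=\sigma\Big(2-8\sum_i|q_ix_i-p_i|\Big).
\]
There are $O(1)$ such windows, each of length $O(1)$. By Dirichlet's theorem, at each point one of them equals $1$.

Fix a window. Where it is positive, the $2n$ functions $u_i^\pm=\sigma(\pm(q_ix_i-p_i))$ have sum at most $1/4$ and satisfy $u_i^+-u_i^-=q_ix_i-p_i$. Write $a_i=\alpha_iq_i+r_i$ with $\alpha_i$ even, $|\alpha_i|\leq|a_i|$, and $|r_i|<2q_i$. Then
\[
a\cdot x+b=\lambda+r\cdot x,\qquad\lambda=\sum_i\alpha_i(u_i^+-u_i^-)+b+\sum_i\alpha_ip_i,
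\]
and $|r\cdot x|\leq R:=16n^2$. Truncating $\lambda$ to $[-R,R+1]$ does not change $\sigma(\lambda+r\cdot x)$. Hence
\[
\sigma(a\cdot x+b)=\sigma\Big(r\cdot x-R+\sum_{k=-R}^R\sigma(\lambda-k)\Big).
\]
The right-hand side is one of $O(1)$ McNaughton functions, applied to $x$ and to the $\sigma(\lambda-k)$. For the latter, Lemma~\ref{lem:digits} gives terms of length $O(\|a\|_\infty)$ that are correct where $\omega>0$. Gluing proves \eqref{eq:neuron}.

Now let $\ell_1,\dots,\ell_q$ be the linear pieces of $f$. A continuous piecewise linear function on a convex domain is a maximum of minima of its linear pieces \cite{Ovc}, so $f=\max_{X\in\mathcal X}\min_{i\in X}\ell_i$ for a family $\mathcal X$ of index sets. The hyperplanes $\{\ell_i=\ell_j\}$ cut the cube into at most $(\binom q2+1)^n\leq q^{2n}$ cells. The order of the $\ell_i$ is fixed on each cell, so a single $X$ attains the maximum there. We may thus assume $|\mathcal X|\leq q^{2n}$. Finally, apply \eqref{eq:neuron} to $f=\bigvee_X\bigwedge_{i\in X}\sigma(\ell_i)$ and enlarge $C_n$ by a factor of $4$. The lower bound is \eqref{eq:lip}.
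\end{IEEEproof}

\section{Existing Results on the Length of MV Terms}

Terms for $\sigma(a\cdot x+b)$ go back to a recursion of Rose and Rosser \cite{RR}, see also \cite{Mun94}. It lowers one coefficient by $1$ at a time and gives the bound $2^{\|a\|_1}-1$ \cite{ZB}. For $n=1$, Aguzzoli \cite{Agu} obtained a bound quadratic in the slope. That paper is the closest predecessor of Theorems~\ref{thm:lip} and~\ref{thm:curv}. The Schauder hat method \cite{Mun94} and the hyperplane method \cite{AguT} treat general functions and are compared with network-based extraction in \cite{ZB}. The last paragraph of the proof of Theorem~\ref{thm:lip} is the hyperplane method, combined with the new bound \eqref{eq:neuron}. The standard lower bounds come from slopes \cite{Mun87} and from denominators of breakpoints \cite{AC}. For the sawtooth function $g_s$, both give $2^s$.

Further correspondences between networks and many-valued logics are established in \cite{ADG,HKT}, and \cite{ZB2} uses MV logic to describe all networks that realize a given function. Preto and Finger \cite{PF} construct logical representations of networks that have polynomial size. This is a different problem from ours, since by \eqref{eq:lip} a term for $\sigma(2^bx)$ has length at least $2^b$.

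\section{In One Variable, Length Is Total Curvature}\label{sec:one}

We extend functions on $[0,1]$ to $\mathbb R$ by the constant values $f(0)$ and $f(1)$.

\begin{definition}
Let $f$ be continuous and piecewise linear on $[0,1]$, with slopes $s_1,\dots,s_r$ from left to right. With $s_0=s_{r+1}=0$, the \emph{total curvature} of $f$ is
$\kappa(f)=\frac12\sum_{i=0}^r|s_{i+1}-s_i|$.
\end{definition}

\begin{theorem}\label{thm:curv}
There is an absolute constant $C$ such that every McNaughton function $f:[0,1]\to[0,1]$ satisfies $\kappa(f)\leq L(f)\leq C\kappa(f)$.
\end{theorem}

The total variation of $f'$ is known to govern the weight norm of shallow networks \cite{SESS}, and its behavior under truncation was studied in \cite{Sav}. The upper bound uses the following stopping-time partition of Calder\'on--Zygmund type, which is constructed in Appendix~\ref{app:cover}. For an interval $I$, we write $|I|$ for its length and $cI$ for the closed concentric interval of length $c|I|$.

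\begin{lemma}\label{lem:cover}
Let $\mu$ be a finite nonnegative measure on $\mathbb R$. Then $[0,1]$ is the union of finitely many closed dyadic intervals $I$ with disjoint interiors such that
\begin{enumerate}
\item $3|I|\,\mu(3I)\leq1$ for each $I$,
\item no point lies in more than $12$ of the intervals $3I$,
\item $\sum_I1/|I|\leq1+276\,\mu(\mathbb R)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:curv}]
The jumps $s_{i+1}-s_i$ add up to $0$, so $\kappa$ is the sum of the positive jumps. We have $\kappa(x)=1$, $\kappa(0)=\kappa(1)=0$, $\kappa(\lnot f)=\kappa(f)$, and $\kappa(f+g)\leq\kappa(f)+\kappa(g)$. At a point where $f\oplus g=1$, the function $f\oplus g$ has a maximum, so its slope cannot jump upward. Near every other point it coincides with $f+g$. Hence
\begin{equation}\label{eq:subadd}
\kappa(f\oplus g)\leq\kappa(f)+\kappa(g),
\end{equation}
and induction on terms gives $\kappa(f)\leq L(f)$.

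For the upper bound, let $f$ be nonconstant, so that $\kappa(f)\geq1$. Let $\delta_\xi$ be the jump of the slope at the breakpoint $\xi$. Let $\mu$ be the measure with mass $|\delta_\xi|$ at each $\xi$, so that $\mu(\mathbb R)=2\kappa(f)$. Take an interval $I=[k2^{-j},(k+1)2^{-j}]$ from Lemma~\ref{lem:cover}, and let $[c,d]=3I\cap[0,1]$. On $[c,d]$ we have
\[
f=\ell+P^+-P^-,\qquad P^\pm(x)=\sum_{\xi\in(c,d):\ \pm\delta_\xi>0}\rho\big(|\delta_\xi|(x-\xi)\big),
\]
where $\ell$ is the linear piece of $f$ immediately to the right of $c$. The function $\delta_\xi(x-\xi)$ is the difference of two linear pieces and thus has integer coefficients. By Property~1, $P^++P^-\leq1$ on $[c,d]$. We may therefore replace $\rho$ by $\sigma$ and $\sum$ by $\bigoplus$ in $P^\pm$. By \eqref{eq:neuron}, the resulting terms have length $O(\mu(3I))$.

Furthermore, $\ell=f-P^++P^-$ takes values in $[-1,2]$ on $[c,d]$. Its slope thus has modulus at most $3/|I|$, and
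\[
f=\sigma\big(\sigma(\ell+1)+\sigma(\ell)+\sigma(\ell-1)-1+P^+-P^-\big)\qquad\text{on }[c,d].
\]
This is a fixed McNaughton function of five arguments. It yields a term $\tau_I$ of length $O(\mu(3I)+1/|I|)$. The window
\[
\omega_I=\sigma(2^jx-k+1)\ominus\sigma(2^jx-k-1)
\]
equals $1$ on $I$, vanishes outside $3I$, and has length $O(1/|I|)$ by \eqref{eq:neuron}. Now \eqref{eq:glue} and Properties~2 and~3 give
$L(f)=O\big(\sum_I\mu(3I)+\sum_I1/|I|\big)=O(\kappa(f))$.
\end{IEEEproof}

\subsection{Deep versus shallow networks}

Let $g(x)=\min\{2x,2-2x\}$, and let $g_s$ be the $s$-fold composition of $g$ with itself.

\begin{corollary}
$L(g_s)=4^s$ for all $s\in\mathbb N$.
\end{corollary}

\begin{IEEEproof}
The $2^s$ slopes of $g_s$ alternate between $2^s$ and $-2^s$. Therefore $\kappa(g_s)=2^s+(2^s-1)2^s=4^s$. Substituting the term $(x\oplus x)\odot\lnot(x\odot x)$ into itself, as in \cite{ZB}, attains this length.
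\end{IEEEproof}

The construction in Theorem~\ref{thm:curv} uses only the list of linear pieces of $f$, which can be read off any network for $f$ with one hidden layer. From the shallow network for $g_s$ it produces a term of length $O(4^s)$. The gap between exponential and doubly exponential length found in \cite{ZB} is thus a property of the extraction procedure. For no one-variable function can a deep network, processed by any algorithm, improve on our construction by more than a constant factor.

Following the layers of a deep network can, on the other hand, lose an unbounded factor. The $s$-fold composition of $h(x)=\sigma(3x-1)$ is $\sigma(3^sx-(3^s-1)/2)$, whose minimal length is $\Theta(3^s)$. Repeated substitution gives length at least $L(h)^s$, and $L(h)\geq4$. To see this, note that $L(h)\geq3$ by \eqref{eq:lip}, and that a term of length $3$ contains a subterm $\tau\oplus\tau'$ with $|\tau|=|\tau'|=1$. Each of $\tau,\tau'$ is equivalent to $0$, $1$, $x$, or $\lnot x$. The slope of this subterm therefore has modulus at most $1$ on one side of $1/2$, and that of the whole term has modulus at most $2$ there. But $h$ has slope $3$ on both sides of $1/2$.

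\subsection{The number of short formulae}

Although there are exponentially many terms of length $\ell$, they define far fewer functions. The second part of the next result is a counterpart of Shannon's observation that almost all Boolean functions have nearly maximal complexity.

\begin{corollary}\label{cor:count}
The number of one-variable McNaughton functions with $L(f)\leq\ell$ is $\exp(\Theta(\ell^{2/3}))$. Among the one-variable McNaughton functions with $\Lip(f)\leq m$, all satisfy $L(f)=O(m^3)$, and all but a fraction $\exp(-\Omega(m^2))$ satisfy $L(f)=\Omega(m^3)$.
\end{corollary}

\begin{IEEEproof}
A function is determined by $f(0)\in\{0,1\}$ and the jumps of its slope. The jump at a reduced fraction $p/q$ is an integer multiple of $q$, and $[0,1]$ contains at most $2q$ such fractions. If $L(f)\leq\ell$, the moduli of the jumps add up to at most $2\ell$. For each $\varepsilon>0$, the number of such $f$ is therefore at most
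\[
2e^{2\varepsilon\ell}\prod_{q\geq1}\Big(\frac{1+e^{-\varepsilon q}}{1-e^{-\varepsilon q}}\Big)^{2q}
\leq2\exp\Big(2\varepsilon\ell+4\sum_{k,q\geq1}\frac qk\,e^{-\varepsilon qk}\Big)
\leq2\exp(2\varepsilon\ell+5\varepsilon^{-2}),
\]
where we used $\sum_qqe^{-tq}\leq t^{-2}$. The choice $\varepsilon=\ell^{-1/3}$ gives the upper count.

If $\Lip(f)\leq m$, all jumps have modulus at most $2m$. There are then $O(m^2)$ breakpoints, so $L(f)=O(m^3)$ by Theorem~\ref{thm:curv}. The Farey sequence of order $m$ has $\Theta(m^2)$ pairs of consecutive fractions $p/q<p'/q'$. The hats $\rho(\min\{qx-p,\,p'-q'x\})$ are positive on disjoint intervals, so their subset sums are $2^{\Theta(m^2)}$ distinct McNaughton functions with $\Lip(f)\leq m$. This proves the lower count. Finally, only $\exp(O(\eta^{2/3}m^2))$ functions have $L(f)\leq\eta m^3$, and a small constant $\eta>0$ gives the last assertion.
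\end{IEEEproof}

\section{Extensions to the Rational and Real Cases}\label{sec:real}

The logic $\mathbb R\mathcal L$ \cite{DL} has the additional connectives $\Delta_tx=tx$ for $t\in[0,1]$. Rational \Luka logic \cite{Ger} has those with $1/t\in\mathbb N$. Let $L_{\mathbb R}(f)$ be the least number of variable occurrences in a term of $\mathbb R\mathcal L$ for $f$. Lower bounds on $L_{\mathbb R}$ also hold for Rational \Luka logic.

\begin{theorem}
Let $f:[0,1]\to[0,1]$ be continuous and piecewise linear, with real slopes $s_1,\dots,s_r$ from left to right, and let $d$ be the dimension of their span over $\mathbb Q$. Then, for an absolute constant $C$,
\[
\max\{\kappa(f),d\}\leq L_{\mathbb R}(f)\leq C(\kappa(f)+r).
\]
\end{theorem}

\begin{IEEEproof}
The bound by $\kappa(f)$ follows from \eqref{eq:subadd} and $\kappa(\Delta_tf)\leq\kappa(f)$. Assign to each variable occurrence in a term the product of the scalars in whose scope it lies. On an interval where all subterms are affine, the slope of the term is a combination of these products with coefficients in $\{0,\pm1\}$. Hence there are at least $d$ occurrences.

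For the upper bound, we first show $L_{\mathbb R}(\sigma(ax+b))\leq|a|+1$ for real $a,b$. Constants have length $0$, and replacing $x$ by $\lnot x$ changes the sign of $a$. We may thus assume $a>0$ and $-a<b<1$. If $b\leq0$, take the $\oplus$-sum of $\lceil a\rceil$ copies of $\Delta_{a/\lceil a\rceil}(x\ominus\Delta_{-b/a}1)$. If $b>0$, take $\sigma(ax)\oplus\Delta_b1$. Now repeat the proof of Theorem~\ref{thm:curv} with this estimate in place of \eqref{eq:neuron}. Each breakpoint is used in at most $12$ intervals, so the total length is $O(\kappa(f)+r)$.
\end{IEEEproof}

Thus $L_{\mathbb R}(f)=\Theta(\kappa(f)+r)$ whenever the slopes are linearly independent over $\mathbb Q$. For one-variable McNaughton functions, the scalar connectives save at most a constant factor, and for $g_s$ they save nothing.

\appendices

\section{Proof of Lemma~\ref{lem:poly}}\label{app:poly}

We first show that
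\begin{equation}\label{eq:sum}
L(\sigma(y_1+\cdots+y_m-k))\leq m^{O(1)}\qquad(m\geq2,\ k\in\mathbb Z).
\end{equation}
We may assume $0\leq k<m$, as the function is otherwise constant. If $s$ is the sum of three truth values, then $c=\sigma(s-1)$ and $s-2c$ both lie in $[0,1]$ and are fixed McNaughton functions of these three values. Call $\sum_i2^id_i$ with $d_i\in[0,1]$ a \emph{numeral}. Applying the two functions in every position replaces three numerals by two numerals with the same sum and at most one more digit.

Start from the one-digit numerals $y_1,\dots,y_m$, and in each round process as many disjoint triples as possible. After $O(\log m)$ rounds two numerals remain, with digits $d_i,d'_i$ for $0\leq i\leq b=O(\log m)$. Pad with zeros so that $k=\sum_{i\leq b}2^ik_i$ with $k_i\in\{0,1\}$. Put $s_i=d_i+d'_i-k_i\in[-1,2]$, $t_{b+1}=0$, and $t_i=2t_{i+1}+s_i$. Then $t_0=\sum_jy_j-k$, and $|s_i|\leq2$ implies
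\[
\clip_2(t_i)=\clip_2\big(2\clip_2(t_{i+1})+s_i\big).
\]
Since $\clip_2(t)=-2+\sum_{j=-2}^1\sigma(t-j)$, the four values $\sigma(t_i-j)$, $-2\leq j\leq1$, are fixed McNaughton functions of $d_i,d'_i,k_i$ and the four values for $i+1$. Altogether, $\sigma(t_0)$ is computed by a circuit of depth $O(\log m)$ over a fixed finite set of McNaughton functions. Unfolding this circuit proves \eqref{eq:sum}.

If $E$ has $T$ nodes, then every node is bounded in modulus by $R=TNA$ on the cube. Hence $\rho(E')=\sum_{j=0}^{R-1}\sigma(E'-j)$ for each child $E'$. Using $-y=\lnot y-1$, we can write $\sigma(E-k)$ as a function of the form in \eqref{eq:sum} with at most $NA+wR$ arguments. Each argument is a variable, a function $\sigma(E'-j)$, or the negation of one of these. Induction on the height completes the proof.

\section{Proof of Lemma~\ref{lem:reduce}}\label{app:reduce}

Fix $k$ and assume $2^k\zeta(x)\leq1/(4Q^2)$. For $\xi=p/q\in\mathcal F$ and $1\leq i\leq n$, define
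\[
\beta_{i\xi}=\sigma(2-4Q^2|qx_i-p|),\qquad
u^\pm_{i\xi}=\beta_{i\xi}\odot\sigma(\pm(qx_i-p)),\qquad
x_{i\xi}=\beta_{i\xi}\odot x_i.
\]
These functions have terms of polynomial length by Lemma~\ref{lem:poly}. If $\xi=p/q$ minimizes $|qx_i-p|$, then $\beta_{i\xi}=1$. For any other $\xi'=p'/q'\in\mathcal F$,
\[
1\leq|q'p-qp'|\leq Q|q'x_i-p'|+\frac1{4Q},
\]
so $\beta_{i\xi'}=0$. Thus the $\beta_{i\xi}$ are Boolean, exactly one of them equals $1$ for each $i$, and $\sum_{i,\xi}(u^+_{i\xi}+u^-_{i\xi})=\zeta$.

Let $a\cdot x+b$ be the linear form at a node $F$ of $E$. For $\xi=p/q$, write $a_i=\alpha_{i\xi}q+r_{i\xi}$ with integers $|\alpha_{i\xi}|\leq|a_i|/q$ and $|r_{i\xi}|<q$. Then $a\cdot x+b=\Lambda_F+I_F$, where
\[
\Lambda_F=\sum_{i,\xi}\big(\alpha_{i\xi}(u^+_{i\xi}-u^-_{i\xi})+r_{i\xi}x_{i\xi}\big),\qquad
I_F=b+\sum_{i,\ \xi=p/q}\alpha_{i\xi}\,p\,\beta_{i\xi}.
\]
Here $|\Lambda_F|\leq2^{-k}M+nQ$, and $I_F$ is an integer determined by the $\beta_{i\xi}$. Define integers $B_F=I_F+\sum_{F'}\pm\rho(B_{F'})$, with the children and signs of $F$. As $\rho$ is $1$-Lipschitz,
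\[
|F-B_F|\leq R-1,\qquad\text{where }R=T(\lceil2^{-k}M\rceil+nQ)+1.
\]
Put $\bar B_F=\clip_R(B_F)$ and $\bar F=F-B_F+\bar B_F$. If $|B_F|\leq R$, then $\bar F=F$. If $B_F>R$, then $F$ and $\bar F$ are both at least $1$. If $B_F<-R$, both are negative. In all three cases,
\[
\sigma(\bar F)=\sigma(F)\qquad\text{and}\qquad\rho(\bar F)-\rho(\bar B_F)=\rho(F)-\rho(B_F).
\]
Inserting the second identity into $F-B_F=\Lambda_F+\sum_{F'}\pm(\rho(F')-\rho(B_{F'}))$ yields
\begin{equation}\label{eq:bar}
\bar F=\Lambda_F+Z_F+\sum_{F'}\pm\rho(\bar F'),\qquad
Z_F=\bar B_F-\sum_{F'}\pm\rho(\bar B_{F'}).
\end{equation}
This recursion defines $E^{(k)}$ once we have written $\Lambda_F+Z_F$ as a linear form in suitable variables.

The integer $Z_F+(w+1)R$ lies in $[0,2(w+1)R]$. It is obtained from the $\beta_{i\xi}$ by $O(D)$ rounds of additions and comparisons, each involving polynomially many integers with polynomially many bits. Sums of $m$ integers of $b$ bits, and comparisons of such integers, have Boolean circuits of fan-in two and depth $O(\log(mb))$ \cite[Ch.~3]{Weg}. Each binary digit of $Z_F+(w+1)R$ therefore has a Boolean formula of polynomial size in the $\beta_{i\xi}$. On $\{0,1\}$, the operations $\oplus,\odot,\lnot$ are the Boolean connectives, so each digit has an MV term of polynomial length. We take these digits and the constant $1$ as variables. Then $Z_F$ is a linear form with coefficients of modulus at most $2(w+1)R$.

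For $\Lambda_F$ we take the variables $x_{i\xi}$ and $2^ju^\pm_{i\xi}$ with $0\leq j\leq k$. As $2^ju^\pm_{i\xi}\leq2^k\zeta\leq1$, the latter is the $\oplus$-sum of $2^j$ copies of $u^\pm_{i\xi}$. Expand the lowest $k$ binary digits of $|\alpha_{i\xi}|$ over the variables with $j<k$, and assign the remainder to $j=k$. The resulting coefficients have modulus at most $\max\{2^{-k}M,Q\}\leq R$.

There are polynomially many variables, and each has a term whose length is at most $2^k$ times a polynomial. Since $2^{-k}M>1/2$, the coefficient bound $2(w+1)R$ is at most $2^{-k}M$ times a polynomial. This proves the lemma.

\section{Proof of Lemma~\ref{lem:digits}}\label{app:digits}

We may assume $\alpha\neq0$. Let $J\geq1$ be minimal with $2^J\geq\|\alpha\|_\infty$. For $0\leq j\leq J$, put
\[
t_j=2^{j-J},\qquad B_j=\lceil t_jB\rceil,\qquad\varphi_j=B_j-t_jB.
\]
Then $I_j=[\varphi_j,\varphi_j+t_j]$ is a dyadic subinterval of $[0,1]$. For $j<J$ it lies in the half $H_j=[d_j/2,(d_j+1)/2]$, where $d_j=2\varphi_j-\varphi_{j+1}\in\{0,1\}$. For $j\leq J-2$ it lies in a single quarter of $[0,1]$. In that case let $\alpha^j=\lceil t_j\alpha\rceil$ if this is the first or third quarter, and $\alpha^j=\lfloor t_j\alpha\rfloor$ otherwise, with rounding applied entrywise. For $j\geq J-1$ let $\alpha^j=t_j\alpha$, which is integral because $\alpha$ is even.

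The vector $c^j=\alpha^{j+1}-2\alpha^j$ has entries of modulus at most $2$. They are all nonpositive if $\alpha^j$ was rounded up, all nonnegative if it was rounded down, and zero for $j=J-1$. Define a term $\Psi_j(v,u)$ as follows. Start from $v\oplus v$ if $d_j=0$, and from $v\odot v$ if $d_j=1$. Then, for each $i$, apply $\oplus\,u_i$ or $\ominus\,u_i$ exactly $|c^j_i|$ times, according to the sign of $c^j_i$. This term is nondecreasing in $v$.

Fix $u$ with $\sum_iu_i\leq1/4$. For $\lambda\in\mathbb R$ set
\[
\gamma_j(\lambda)=\varphi_j+t_j\lambda+(\alpha^j-t_j\alpha)\cdot u,
\]
so that $\gamma_J(\lambda)=\lambda$ and $\gamma_{j+1}=2\gamma_j-d_j+c^j\cdot u$. Suppose $\lambda\in[0,1]$. Then $\varphi_j+t_j\lambda\in I_j$. The rounding term is zero for $j\geq J-1$. For smaller $j$, it has modulus at most $1/4$ and points toward the other quarter of $H_j$. Hence $\gamma_j(\lambda)\in H_j$ for all $j<J$. At $v=\gamma_j(\lambda)$, the first operation of $\Psi_j$ therefore yields $2\gamma_j-d_j\in[0,1]$. The remaining operations move monotonically from this value to $\gamma_{j+1}\in[0,1]$, so none of them truncates.

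Consequently, the composition of $\Psi_0,\dots,\Psi_{J-1}$ maps $\sigma(\gamma_0(\lambda))$ to $\lambda$ for all $\lambda\in[0,1]$. By monotonicity, it maps $\sigma(\gamma_0(\lambda))$ to $\sigma(\lambda)$ for all real $\lambda$.

Now take $\lambda=\alpha\cdot u+B$. Then $\gamma_0(\lambda)=B_0+\alpha^0\cdot u$ with $\alpha^0\in\{0,\pm1\}^N$. Let $P^\pm$ be the $\oplus$-sum of the $u_i$ with $\alpha^0_i=\pm1$. The value $\sigma(\gamma_0(\lambda))$ equals $P^+\ominus P^-$ if $B_0=0$, equals $\lnot(P^-\ominus P^+)$ if $B_0=1$, and is constant otherwise. It thus has a term of length at most $N$. Each $\Psi_j$ turns length $\ell$ into length at most $2\ell+2N$. The final length is therefore at most $3N2^J\leq6N\|\alpha\|_\infty$.

\section{Proof of Lemma~\ref{lem:cover}}\label{app:cover}

Call a dyadic interval $I\subseteq[0,1]$ \emph{light} if $3|I|\mu(5I)\leq1$. All sufficiently short intervals are light. The maximal light intervals are therefore finite in number, have disjoint interiors, cover $[0,1]$, and have Property~1. If $[0,1]$ is light, we are done. Otherwise, each maximal light interval $I$ has a dyadic parent $I'$ that is not light. Since $5I'\subseteq11I$,
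\begin{equation}\label{eq:heavy}
1/|I|<6\mu(11I).
\end{equation}

Suppose that $I,J$ are maximal, that $3I$ meets $3J$, and that $|J|\leq|I|/8$. Every point of $11J$ is within $7|J|\leq|I|$ of $3I$, so $11J\subseteq5I$. Then $6|J|\mu(11J)\leq3|I|\mu(5I)\leq1$, which contradicts \eqref{eq:heavy}. The intervals $3I$ through a given point thus have at most three different lengths, and there are at most four of each length. This is Property~2.

For Property~3, go through the maximal intervals in order of increasing length. Select $I$ if $11I$ is disjoint from $11J$ for all previously selected $J$. By \eqref{eq:heavy}, the selected intervals satisfy $\sum_J1/|J|\leq6\mu(\mathbb R)$. For every maximal $I$ there is a selected $J$ with $|J|\leq|I|$ whose center is within $11|I|$ of that of $I$. For given $J$, at most $23$ dyadic intervals of each length have this property. Their reciprocal lengths add up to at most $46/|J|$. Hence $\sum_I1/|I|\leq276\,\mu(\mathbb R)$.

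\end{document}
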